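\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\def\P{\mathrm{P}}\def\E{\mathrm{E}}\def\sign{\mathrm{sign}}
\def\X{\boldsymbol{X}}\def\G{\boldsymbol{G}}\def\A{\boldsymbol{A}}
\def\I{\boldsymbol{I}}\def\Q{\boldsymbol{Q}}\def\Pj{\boldsymbol{\Pi}}
\def\y{\mathbf{y}}\def\x{\mathbf{x}}\def\h{\mathbf{h}}\def\w{\mathbf{w}}
\def\g{\mathbf{g}}\def\Z{\mathbf{Z}}
\def\vb{\boldsymbol{\beta}}\def\ve{\boldsymbol{\varepsilon}}
\def\vt{\boldsymbol{\theta}}\def\vx{\boldsymbol{\xi}}
\def\bo{\hat{\boldsymbol{\beta}}^{\mathrm{o}}}
\def\boj{\hat{\beta}^{\mathrm{o}}_j}
\def\dDT{\delta_{\mathrm{DT}}}

\begin{document}

\begin{center}
{\Large\bf OEM and the oracle property: a Euclidean basin of attraction
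and a sharp signal threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}\quad Xiong, Dai, and Qian (2011) showed that the
orthogonalizing EM (OEM) algorithm for the SCAD and MCP has the oracle property
when the true model has fixed size, $p=O(n^q)$ with $q<3/2$, and the initial point
is very accurate. We prove that the same iteration converges linearly to the oracle
estimator from every point of a Euclidean ball of radius of order $\lambda\sqrt m$.
Here $\lambda$ is the penalty level, and any $2m$ columns must be well conditioned
after adjustment for the remaining true columns. The radius has the best possible
order and does not depend on the largest eigenvalue of the design. For standard
Gaussian designs, the condition of the theorem is shown to be necessary as well as
sufficient. When the number $s$ of true variables is proportional to $n$ and $p$,
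OEM for the MCP, started at the lasso, has the oracle property once the smallest
signal exceeds $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt{n-s}$ by any fixed
factor. Below this level no method can select the true model uniformly. The result
holds throughout the Donoho--Tanner region. For signals of moderate size it also
holds in a strip outside that region, where the restricted eigenvalue is zero.}

\medskip
\noindent KEY WORDS: Basin of attraction; Linear sparsity; MCP; Oracle property;
Orthogonalizing EM; Phase transition; SCAD.

\section{INTRODUCTION}\label{sec:intro}

Let the data follow the linear model
\begin{equation}\label{lm}
\y=\X\vb+\ve,\qquad \ve\sim N(\mathbf 0,\sigma^2\I_n),
\end{equation}
where $\X$ is an $n\times p$ matrix with columns $\x_1,\ldots,\x_p$. Let $S$ be the
support of $\vb$, let $s=|S|$ with $1\le s<p$, and let
$\beta_{\min}=\min_{j\in S}|\beta_j|$. The \emph{oracle estimator} $\bo$ is the least
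squares fit on the columns in $S$, with zeros elsewhere. Least squares with the SCAD
(Fan and Li 2001) or the MCP (Zhang 2010a) can have $\bo$ as a local minimum. It can
have many other local minima too, so one must ask which of them an algorithm finds.

Xiong, Dai, and Qian (2011) studied this question for their OEM algorithm. The
algorithm appends rows to $\X$ so that the Gram matrix $\X'\X/n$ becomes $d\I_p$,
and then alternates imputation with thresholding. Their Theorem 9 gives the oracle
property of the OEM sequence when $s$ and the nonzero coefficients are fixed. The
initial error must have exponential tails and be of smaller order than $\lambda/d$.
Since $d\ge p/n$, this confines the result to $p=O(n^q)$ with $q<3/2$.

Much more is now known for other algorithms. Fan, Xue, and Zou (2014) showed that
local linear approximation finds $\bo$ from an initial point with sup-norm error
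$O(\lambda)$. With the lasso as initial point, their signal condition has order
$\sqrt{s\log p/n}$. The order $\sqrt{\log p/n}$ is reached by path following and
multistage methods under two-sided sparse eigenvalue conditions (Zhang 2010a; Wang,
Liu, and Zhang 2014; Zhao, Liu, and Zhang 2018; Fan, Liu, Sun, and Zhang 2018). Loh
and Wainwright (2017) treated all stationary points under an $\ell_1$ side constraint.
Feng and Zhang (2019) reduced the design condition to a restricted eigenvalue
condition. These analyses control the concavity of the penalty by a restricted or
sparse eigenvalue, and they do not identify the critical signal strength.

The critical strength is known in the sequence model (Butucea et~al.\ 2018). Gao and
Zhang (2022) and Ndaoud (2020) attained it in regression by other iterative methods;
for Gaussian designs their results need $s/n\to0$. Ndaoud and Tsybakov (2020) and
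Chen et~al.\ (2026) gave efficient procedures of optimal order when $n$ is a large
multiple of $s\log(p/s)$ and of $s\log p$, respectively. Thresholding the lasso
recovers the signs whenever $\ell_1$ minimization identifies $\vb$, provided that the
signals are large enough (Tardivel and Bogdan 2022). To our knowledge, no polynomial
time method has been shown to attain the critical constant when $s/n$ does not vanish.

We strengthen the oracle theorem for OEM, without changing the algorithm, in three ways.

1. \emph{A large basin of attraction}. The admissible initial error grows from
$o(\lambda/d)$ to a multiple of $\lambda\sqrt m$. For a Gaussian design, $m$ has order
$n/\log(ep/n)$ when $p\ge n$. The initial point may be dense and may depend on the data
in any way. No side constraint, continuation in $\lambda$, upper sparse eigenvalue, or
bound on the maximum concavity of the penalty is needed.

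2. \emph{The exact signal threshold}. The relevant curvature is that of a few columns
\emph{after adjustment for the other true columns}. For a Gaussian design it is about
$1-s/n$, whereas restricted and sparse eigenvalues are at most about
$(1-\sqrt{s/n})^2$. With this curvature, OEM for the MCP attains the threshold
\begin{equation}\label{bstar}
\beta_*=\sigma\,\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{n-s}},
\end{equation}
which no method can improve.

3. \emph{Linear sparsity}. When $n$, $p$ and $s$ are proportional, the lasso lies in
the basin throughout the region in which noiseless $\ell_1$ minimization succeeds. If a
fixed fraction of the signals are $O(\lambda)$, it also lies in the basin somewhat
beyond that region. There the oracle property holds although the restricted eigenvalue
is zero.

Section \ref{sec:oem} sets up the iteration. Section \ref{sec:basin} proves the main
theorem, which is deterministic. Section \ref{sec:fixed} derives the oracle property
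for fixed designs. Section \ref{sec:gauss} gives the thresholds for Gaussian designs
and their converses. Section \ref{sec:lasso} treats the lasso as initial point.
Section \ref{sec:diss} discusses what remains open. The longer proofs are in the
Appendix.

\section{THE OEM ITERATION}\label{sec:oem}

Put $\iota=0$ for the MCP and $\iota=1$ for the SCAD. For $\lambda>0$ and $a>1+\iota$,
both penalties are given by $P(0)=0$ and
\[
P'(t)=\min\left\{\lambda,\ \frac{(a\lambda-t)_+}{a-\iota}\right\},\qquad t\ge0 .
\]
In both cases $P'(t)\ge(\lambda-t/a)_+$. The objective function is
\[
l(\vt)=\frac1{2n}\|\y-\X\vt\|^2+\sum_{j=1}^pP(|\theta_j|),
\]
where $\|\cdot\|$ is the Euclidean norm. Our $\lambda$ is $\lambda_n/n$ in the notation
of Xiong, Dai, and Qian (2011). Let $\partial(\vt)$ be the set of vectors $\vx$ with
$\xi_j=\sign(\theta_j)P'(|\theta_j|)$ when $\theta_j\ne0$, and $|\xi_j|\le\lambda$ when
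$\theta_j=0$. The point $\vt$ is \emph{stationary} if
$\X'(\y-\X\vt)/n\in\partial(\vt)$.

Let $\G=\X'\X/n$ have largest eigenvalue $\gamma_1$. Take any $d\ge\max\{\gamma_1,1\}$
and put $\A=d\I_p-\G$. This is the Gram matrix of the appended rows, and $\A$ and
$d\I_p-\A$ are positive semidefinite. The OEM update is the proximal gradient step
\[
\beta_j^{(k+1)}=\arg\min_{\theta}\left\{\frac d2\theta^2-u_j\theta+P(|\theta|)\right\},
\qquad \mathbf u=\frac{\X'\y}n+\A\vb^{(k)} .
\]
Each of these problems is strictly convex, because $d\ge1>1/(a-\iota)$. Hence the fixed
points of OEM are exactly the stationary points of $l$.

Suppose that $\X_S$ has full column rank, and define
\[
\g=\X'(\y-\X\bo)/n,\qquad z=\|\g\|_\infty,\qquad b=\min_{j\in S}|\boj| .
\]
Note that $\g_S=\mathbf 0$. With $\h_k=\vb^{(k)}-\bo$ we have
$\mathbf u=d\bo+\g+\A\h_k$. The optimality condition of the update is therefore
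\begin{equation}\label{step}
d\,\h_{k+1}+\vx-\g=\A\h_k\qquad\text{for some }\vx\in\partial(\vb^{(k+1)}).
\end{equation}

Two numbers describe the penalty as seen from $\bo$:
\begin{equation}\label{taunu}
\tau=\frac12\min\{\lambda-z,\ b-a\lambda\},\qquad
\nu=\max\left\{\frac z{a\lambda},\ \frac\lambda{b-\iota\lambda}\right\}.
\end{equation}
If $\tau<0$, then $\bo$ is not stationary and OEM cannot converge to it. If $\tau>0$,
then $\bo$ is stationary and $\nu<1$. The number $\nu$ bounds the concavity relative to
$\bo$, a notion used by Feng and Zhang (2019); see also Zhang and Zhang (2012). It can
be far smaller than the maximum concavity $1/(a-\iota)$.

\begin{lemma}\label{lem:coord}
Suppose that $\tau>0$. Let $\vt=\bo+\h$ and $\vx\in\partial(\vt)$. Then
$(\xi_j-g_j)h_j\ge-\nu h_j^2$ for every $j$. If $|h_j|\le\tau$, then
$(\xi_j-g_j)h_j=0$ for $j\in S$, and $(\xi_j-g_j)h_j\ge\tau|h_j|$ for $j\notin S$.
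\end{lemma}

\begin{proof}
Let $j\notin S$ and $t=|h_j|$. Then $(\xi_j-g_j)h_j\ge\{(\lambda-t/a)_+-z\}t$. Since
$z<\lambda$, we have $(\lambda-t/a)_+\ge(z/\lambda)(\lambda-t/a)$, which gives the lower
bound $-zt^2/(a\lambda)$. If $t\le\tau$, then $\lambda-t/a-z\ge\tau$.

Let $j\in S$, so that $g_j=0$. By symmetry, assume that $b_j=\boj$ is positive. If
$\theta_j\ge a\lambda$, then $\xi_j=0$; this covers $|h_j|\le\tau$. If $\theta_j<0$, then
$\xi_jh_j\ge0$. It remains to treat $0\le\theta_j<a\lambda$, where $h_j<0$ and
\[
\xi_j\le P'(\theta_j)\le\lambda\,\frac{b_j-\theta_j}{b_j-\iota\lambda}\le\nu|h_j| .
\]
The middle inequality is clear for $\theta_j\le\iota\lambda$. For
$\theta_j>\iota\lambda$, it holds because $x\mapsto(x-\theta_j)/(x-\iota\lambda)$ is
increasing on $x>\iota\lambda$ and $b_j>a\lambda$.
\end{proof}

\section{THE BASIN OF ATTRACTION}\label{sec:basin}

Let $L=\max\{1,G_{11},\ldots,G_{pp}\}$, which is $1$ for standardized columns. Let
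$\phi_0$ be the smallest eigenvalue of $\G_{SS}$. Let $\Pj_J$ be the projection onto the
span of the columns in a set $J$.

\begin{definition}\label{def:kappa}
For an integer $m\ge1$, let
\[
\kappa_m=\min\frac{\w'\G\w}{\|\w_T\|^2},\qquad
\phi_m=\min\frac{\w'\G\w}{\|\w\|^2}.
\]
The minima run over all $T\subset\{1,\ldots,p\}$ with $|T|\le2m$, and all $\w$
supported on $S\cup T$ for which the denominator is positive.
\end{definition}

The set $T$ may meet $S$. Minimizing first over the coordinates in $S\setminus T$ gives
\begin{equation}\label{schur}
\kappa_m=\min_{1\le|T|\le2m}\lambda_{\min}
\left\{\X_T'(\I_n-\Pj_{S\setminus T})\X_T/n\right\}.
\end{equation}
Conditional covariances of a related kind occur in the theory of best subset selection
(Wainwright 2009). We have $\phi_m\le\kappa_m\le L$ and $\phi_m\le\phi_0\le\min\{L,d\}$.
Also $\kappa_m>0$ implies $\phi_m>0$: if $\X\w=\mathbf 0$, then $\w_T=\mathbf 0$, and
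taking singletons in $S$ in place of $T$ gives $\w=\mathbf 0$.

\begin{theorem}\label{th:main}
Suppose that $\phi_0>0$ and $\tau>0$. Let $m$ and $\mu$ be chosen in either of two ways:

(a) $m\ge1$ is such that $\nu<\kappa_m$, and $\mu=(1-\nu/\kappa_m)\phi_m$;

(b) $m=1$ and $\mu=\phi_0/2$, with no further condition on $\X$.

\noindent Put $R=\tau\sqrt m/L$. Then the following statements hold.

(i) In the ball $\|\vt-\bo\|\le R$, the oracle estimator is the only stationary point
and the only minimizer of $l$.

(ii) If $\|\vb^{(0)}-\bo\|\le(1-\nu)R$, then for all $k\ge0$,
\[
\|\vb^{(k+1)}-\bo\|\le\frac{e^{-\mu k/(2d)}}{1-\nu}\,\|\vb^{(0)}-\bo\| .
\]

(iii) For such an initial point, $\sign(\vb^{(k+1)})=\sign(\bo)$ whenever
$k\ge(2d/\mu)\log(d\sqrt m)$.
\end{theorem}

The proof rests on Lemma \ref{lem:onepoint}, which says that $l$ increases along every
ray from $\bo$ inside the ball. The point is that concavity acts only on coordinates
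that have moved by more than $\tau$. There are at most $m$ of them, however large $S$
is. Counting large coordinates through the Euclidean error is familiar from multistage
methods (Zhang 2010b; Fan et~al.\ 2018). The small coordinates are handled by Maurey's
random sparsification, as in Oliveira (2016).

\begin{lemma}\label{lem:onepoint}
Under the conditions of Theorem \ref{th:main}, if $\|\h\|\le R$ and
$\vx\in\partial(\bo+\h)$, then
\[
\Psi(\h,\vx):=\h'\G\h+(\vx-\g)'\h\ \ge\ \mu\|\h\|^2 .
\]
\end{lemma}

\begin{proof}
Let $T=\{j:|h_j|>\tau\}$, $U=(S\cup T)^c$ and $N=\|\h_U\|_1$. Subvectors are padded
with zeros where necessary. We have $|T|\le R^2/\tau^2\le m$, and Lemma \ref{lem:coord}
gives
\begin{equation}\label{psi}
\Psi\ge\h'\G\h-\nu\|\h_T\|^2+\tau N .
\end{equation}

Consider (a). Note that $\nu+\mu\le\kappa_m\le L$. If $N\ge\tau m/L$, then
\[
\Psi\ge LR^2-\nu\|\h\|^2\ge(L-\nu)\|\h\|^2\ge\mu\|\h\|^2 .
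\]
Now let $N<\tau m/L$. Draw $J_1,\ldots,J_m$ independently from $U$ with probabilities
$|h_j|/N$, and put
\[
\w=\h_{S\cup T}+\frac Nm\sum_{i=1}^m\sign(h_{J_i})\,\mathbf e_{J_i},
\]
where $\mathbf e_j$ is the $j$th coordinate vector. If $N=0$, put $\w=\h$. Then
$\E\w=\h$, and by independence
\[
\E\,\w'\G\w\le\h'\G\h+LN^2/m .
\]
The vector $\w$ is supported on $S\cup T'$, where $T'=T\cup\{J_1,\ldots,J_m\}$ has at
most $2m$ elements. Also $\w_T=\h_T$. Combine the two bounds of Definition
\ref{def:kappa} with weights $\nu/\kappa_m$ and $1-\nu/\kappa_m$ to obtain
\[
\w'\G\w\ge\nu\|\h_T\|^2+\mu\|\w\|^2 .
\]
Take expectations, use $\E\|\w\|^2\ge\|\h\|^2$, and insert the result in (\ref{psi}).
This gives $\Psi\ge\mu\|\h\|^2+N(\tau-LN/m)\ge\mu\|\h\|^2$.

Consider (b). Here $R\le\tau$, so $T$ is empty. If $N\ge\tau/(2L)$, then
$\Psi\ge LR^2/2\ge\mu\|\h\|^2$. Otherwise $\tau N\ge2LN^2$, and
\[
\h'\G\h\ge\tfrac12\h_S'\G\h_S-\h_U'\G\h_U\ge\mu\|\h_S\|^2-LN^2 .
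\]
Thus $\Psi\ge\mu\|\h_S\|^2+LN^2\ge\mu\|\h\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $\bo+\h$ is stationary, then $\vx=\g-\G\h$ belongs to $\partial(\bo+\h)$ and gives
$\Psi=0$. For $\|\h\|\le R$ this forces $\h=\mathbf 0$. For such an $\h$, the function
$t\mapsto l(\bo+t\h)$ is continuous and piecewise smooth on $[0,1]$. Its derivative is
$\Psi(t\h,\vx_t)/t\ge\mu t\|\h\|^2$, where $\vx_t\in\partial(\bo+t\h)$. Hence
$l(\bo+\h)\ge l(\bo)+\mu\|\h\|^2/2$, which proves (i).

Let $V_k=\h_k'\A\h_k$. We show by induction that
\begin{equation}\label{Vk}
V_k\le d\,e^{-\mu k/d}\|\h_0\|^2 .
\end{equation}
This is clear for $k=0$. Suppose that it holds for $k$. Then
\begin{equation}\label{Ah}
\|\A\h_k\|\le(dV_k)^{1/2}\le d\,e^{-\mu k/(2d)}\|\h_0\| .
\end{equation}
The inner product of (\ref{step}) with $\h_{k+1}$ is
\begin{equation}\label{inner}
d\|\h_{k+1}\|^2+(\vx-\g)'\h_{k+1}=\h_{k+1}'\A\h_k .
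\end{equation}
By Lemma \ref{lem:coord}, the left side is at least $(d-\nu)\|\h_{k+1}\|^2$. Since
$d-\nu\ge d(1-\nu)$, we get from (\ref{Ah}) that
\begin{equation}\label{hk}
\|\h_{k+1}\|\le\frac{\|\A\h_k\|}{d-\nu}\le\frac{e^{-\mu k/(2d)}}{1-\nu}\|\h_0\|\le R .
\end{equation}
So Lemma \ref{lem:onepoint} applies to $\h_{k+1}$. The left side of (\ref{inner}) equals
$V_{k+1}+\Psi(\h_{k+1},\vx)$. The right side is at most $(V_{k+1}+V_k)/2$, because $\A$
is positive semidefinite. Therefore
\[
V_k\ge V_{k+1}+2\mu\|\h_{k+1}\|^2\ge(1+2\mu/d)V_{k+1}\ge e^{\mu/d}V_{k+1},
\]
where the last step uses $\mu\le d$. This proves (\ref{Vk}) for all $k$, and (\ref{hk})
is statement (ii).

For $k$ as in (iii), inequality (\ref{Ah}) gives $\|\A\h_k\|\le(1-\nu)\tau$. Then
$\|\h_{k+1}\|\le\tau<b$ by (\ref{hk}), so the signs on $S$ are correct. Suppose that
$j\notin S$ and $t=|\beta_j^{(k+1)}|>0$. Coordinate $j$ of (\ref{step}) gives
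\[
\lambda\le dt+P'(t)=|g_j+(\A\h_k)_j|\le z+\tau<\lambda,
\]
a contradiction. This proves (iii).
\end{proof}

\begin{remark}
Chen and Gu (2014) also used the distance to the target as a Lyapunov function, for a
projected subgradient method with a weakly convex penalty. They required the
$\ell_1$ null space property and concluded convergence to a neighborhood of $\vb$.
\end{remark}

The next example shows that the order of the radius cannot be improved.

\begin{example}
Let $\G$ be block diagonal with $\G_{SS}=\I_s$. Let there be $M=4m$ inactive columns,
with Gram matrix $(M\I_M-\mathbf 1\mathbf 1')/(M-1)$. Then $L=1$ and
$\kappa_m\ge\phi_m\ge1/2$. Take $\ve=\mathbf 0$ and $\beta_{\min}\ge(a+4)\lambda$, so that
$\tau=\lambda/2$ and $\nu\le1/4$. By Theorem \ref{th:main}, OEM converges to $\bo$ from
within distance $3\lambda\sqrt m/8$. The inactive columns sum to zero. Hence setting
every inactive coefficient to $a\lambda$ gives another fixed point, at distance
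$2a\lambda\sqrt m$.
\end{example}

\section{THE ORACLE PROPERTY FOR FIXED DESIGNS}\label{sec:fixed}

\begin{definition}
An OEM sequence \emph{reaches the oracle by step $k_0$} if $\vb^{(k)}\to\bo$ and, for
all $k\ge k_0$, $\sign(\vb^{(k)})=\sign(\vb)$ and $\|\vb^{(k)}-\bo\|\le\lambda/n$.
\end{definition}

Given $\X$, the vector $\bo_S$ has distribution $N(\vb_S,\sigma^2(\X_S'\X_S)^{-1})$. So
if this event has probability tending to one and $\lambda=o(\sigma\sqrt n)$, every
iterate after step $k_0$ has the oracle property of Fan and Li (2001).

Let $\Phi$ be the standard normal distribution function, and put
\[
v=\max_{j\notin S}\|(\I_n-\Pj_S)\x_j\|^2/n\le L .
\]

\begin{theorem}\label{th:fixed}
Let $\X$ be fixed, $\eta\in(0,1]$, $t_0,t_1>0$ and $\bar z=\sigma t_0\sqrt{v/n}$. Suppose
that one of the following holds.

(a) For some $m\ge1$ and $0<\kappa\le\kappa_m$, with $\phi=\phi_m$,
\[
\lambda\ge(1+\eta)\,\bar z\max\Big\{1,\frac1{a\kappa}\Big\},\qquad
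\beta_{\min}-\frac{\sigma t_1}{\sqrt{n\kappa}}\ge(1+\eta)\,\lambda
\max\Big\{a,\ \iota+\frac1\kappa\Big\}.
\]

(b) With $m=1$ and $\phi=\phi_0>0$, we have $\lambda\ge(1+\eta)\bar z$ and
$\beta_{\min}-\sigma t_1/\sqrt{n\phi_0}\ge(1+\eta)a\lambda$.

\noindent Then, with probability at least $1-2p\Phi(-t_0)-2s\Phi(-t_1)$, every OEM
sequence with
\[
\|\vb^{(0)}-\bo\|\le\eta^2\lambda\sqrt m/(8L)
\]
reaches the oracle by step $1+4d\log(nd\sqrt m)/(\eta\phi)$.
\end{theorem}

\begin{proof}
For $j\notin S$, the variable $g_j=\x_j'(\I_n-\Pj_S)\ve/n$ is centered normal with
variance at most $\sigma^2v/n$. For $j\in S$, the variable $\boj-\beta_j$ is centered
normal with variance $\sigma^2/\|(\I_n-\Pj_{S\setminus\{j\}})\x_j\|^2$. This is at most
$\sigma^2/(n\phi_0)$, and in case (a) at most $\sigma^2/(n\kappa)$ by (\ref{schur}).

So with the stated probability $z\le\bar z$, $\sign(\bo)=\sign(\vb)$, and $b$ is at least
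the left side of the condition on $\beta_{\min}$. In both cases (\ref{taunu}) then gives
$\eta\lambda/4\le\tau\le\lambda/2$ and $\nu\le1/(1+\eta)$. In case (a) it also gives
$\nu\le\kappa/(1+\eta)$. Thus $1-\nu\ge\eta/2$ and $\mu\ge\eta\phi/2$. Theorem
\ref{th:main} completes the proof.
\end{proof}

\begin{remark}
Case (b) already covers the setting of Theorem 9 of Xiong, Dai, and Qian (2011). There
$s$ and $\vb_S$ are fixed, $L=1$, $\phi_0$ has a positive limit and $\lambda\to0$. Their
Assumption 8 and their conditions on the initial point force
$n\lambda^2/\log(ep)\to\infty$ and $\|\vb^{(0)}-\vb\|=o_p(\lambda/d)$. Take $\eta=1$ and
$t_0=t_1=\sqrt n\lambda/(2\sigma)$. Then an initial error of $o_p(\lambda)$ is enough.
The factor $d$ and the tail condition disappear, and the dimension is limited only by
$\log(ep)=o(n\lambda^2)$. Their two-sided condition on $k$ is replaced by
$k\ge Cd\log(nd)$, with no upper limit.
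\end{remark}

\begin{remark}
In case (a), let $a$ be any fixed value, such as $3.7$, and let $L=1$. Suppose that
$\phi_m$ is bounded away from zero for $m$ a sufficiently large multiple of $s$. Then
$\lambda$ and $\beta_{\min}$ may both be of order $\sigma\sqrt{\log p/n}$, and the basin
admits initial errors of order $\sigma\sqrt{s\log p/n}$. This is the usual error of the
lasso (Bickel, Ritov, and Tsybakov 2009).
\end{remark}

\section{SHARP THRESHOLDS FOR GAUSSIAN DESIGNS}\label{sec:gauss}

From here on, all parameters, including $a$, $\lambda$ and $\sigma$, may depend on $n$.

\begin{assumption}\label{as:gauss}
The entries of $\X$ are independent $N(0,1)$ and independent of $\ve$. As $n\to\infty$,
$p\to\infty$ and $\log p=o(n)$. For a fixed $\eta\in(0,1)$, $s\le(1-\eta)\min\{n,p\}$.
\end{assumption}

Define
\[
q=1-\frac sn,\qquad H=\log\big(e\max\{1,p/n\}\big),\qquad
z_*=\sigma\sqrt{\frac{2q\log p}n}.
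\]

\begin{assumption}\label{as:tune}
With the same $\eta$,
\[
\lambda\ge(1+\eta)\,z_*\max\Big\{1,\frac1{aq}\Big\},\qquad
\beta_{\min}-\sigma\sqrt{\frac{2\log s}{nq}}\ge(1+\eta)\,\lambda
\max\Big\{a,\ \iota+\frac1q\Big\}.
\]
\end{assumption}

\begin{theorem}\label{th:gauss}
Under Assumptions \ref{as:gauss} and \ref{as:tune}, there are constants $c,C>0$ depending
only on $\eta$ such that, with probability tending to one, every OEM sequence with
\[
\|\vb^{(0)}-\bo\|\le c\lambda\sqrt{n/H}
\]
reaches the oracle by step $Cd\log(nd)$. In particular, this holds for the MCP with
\begin{equation}\label{tune}
a=n/(n-s),\qquad\lambda=(1+\eta)z_*,
\end{equation}
whenever Assumption \ref{as:gauss} holds and $\beta_{\min}\ge(1+\eta)^2\beta_*$, with
$\beta_*$ in (\ref{bstar}).
\end{theorem}

The proofs of the theorems in this section and the next are in the Appendix.

Theorem \ref{th:gauss} allows any limit of $s/n$ below one. When $p=O(n)$, the radius is
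at least a multiple of $\sigma\sqrt{\log p}$, while $\|\bo-\vb\|=O_p(\sigma)$. Thus OEM
converts \emph{any} estimator with error $o_p(\sigma\sqrt{\log p})$ into the oracle
estimator, at the signal strength $\beta_*$. If $\|\bo\|\le c\lambda\sqrt{n/H}$, the
initial point $\mathbf 0$ will do.

Two converses follow. The first shows that the condition $\nu<\kappa_m$ of Theorem
\ref{th:main} is the exact boundary in this model.

\begin{theorem}\label{th:spur}
Under Assumption \ref{as:gauss}, there are constants $c,C>0$ depending only on $\eta$
such that, with probability tending to one, the following holds whenever
$\tau\ge\eta\lambda$.

(i) If $\nu\le q/(1+\eta)$, then OEM converges to $\bo$ from every point within distance
$c\lambda\sqrt{n/H}$ of $\bo$.

(ii) If $\nu\ge(1+\eta)q$, then OEM has a fixed point other than $\bo$ within distance
$C\lambda$ of $\bo$.
\end{theorem}

The second converse shows that $\beta_*$ cannot be lowered by any method. Its proof
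uses a standard exchange of one true and one false variable. For related necessary
conditions, see Fletcher, Rangan, and Goyal (2009) and Wainwright (2009).

\begin{theorem}\label{th:lower}
Let $\mathcal B$ be the set of vectors with exactly $s$ nonzero entries, each at least
$(1-\eta)\beta_*$ in absolute value. Under Assumption \ref{as:gauss},
\[
\sup_{\hat S}\ \inf_{\vb\in\mathcal B}\ \P_{\vb}(\hat S=S)\to0,
\]
where the supremum is over all estimators of the support, which may use $s$ and $\sigma$.
\end{theorem}

\section{STARTING FROM THE LASSO}\label{sec:lasso}

It remains to find a point of the basin in polynomial time. If $s\log p=o(n)$, the usual
lasso has error $o_p(\sigma)$ (Bickel, Ritov, and Tsybakov 2009; Raskutti, Wainwright,
and Yu 2010). This suffices, because the radius in Theorem \ref{th:gauss} is always at
least a multiple of $\sigma$. We now treat the harder regime
\begin{equation}\label{prop}
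n/p\to\delta\in(0,\infty),\qquad s/p\to\rho\in(0,1).
\end{equation}
For a standard normal variable $Z$, let
\begin{equation}\label{DT}
\dDT(\rho)=\min_{t\ge0}\left\{\rho(1+t^2)+(1-\rho)\,\E(|Z|-t)_+^2\right\}.
\end{equation}
The minimizer is positive, since the derivative at $t=0$ is negative. Hence
$\dDT(\rho)>\rho$. Noiseless $\ell_1$ minimization recovers $\vb$ with probability
tending to one if $\delta>\dDT(\rho)$, and with probability tending to zero if
$\delta<\dDT(\rho)$ (Donoho and Tanner 2009; Amelunxen et~al.\ 2014).

Let $\vb^{(0)}$ be any point whose value of the convex function
\begin{equation}\label{lasso}
\frac1{2n}\|\y-\X\vt\|^2+\frac\sigma{\sqrt n}\|\vt\|_1
\end{equation}
is within $\sigma^2$ of the minimum. The penalty level in (\ref{lasso}) has no
logarithmic factor, so $\vb^{(0)}$ may contain many false variables.

\begin{theorem}\label{th:lasso}
Suppose that Assumptions \ref{as:gauss} and \ref{as:tune} and (\ref{prop}) hold. For
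each $K\ge1$ there is a constant $\zeta=\zeta(\rho,\eta,K)>0$ with the following
property. Suppose that either

(a) $\delta>\dDT(\rho)$; or

(b) $\delta>\dDT(\rho)-\zeta$, and at least $s/K$ indices $j\in S$ have
$|\beta_j|\le K\lambda$.

\noindent Then, with probability tending to one, the OEM sequence started at $\vb^{(0)}$
reaches the oracle by step $Cd\log(nd)$, with $C$ as in Theorem \ref{th:gauss}.
\end{theorem}

In this regime $\gamma_1=O_p(1)$, so $O(\log n)$ iterations suffice. Theorems
\ref{th:gauss}, \ref{th:lower} and \ref{th:lasso} together show that, for
$\delta>\dDT(\rho)$, the value $\beta_*$ is both the statistical and the computational
threshold for selecting the true model. No upper bound on the coefficients is needed
in this case.

\begin{example}
Use the MCP with (\ref{tune}), and let every nonzero coefficient have absolute value
$(1+\eta)^2\beta_*$. Since $\beta_*\le2z_*/q$ and $q\ge\eta$, the condition on $\vb$ in
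(b) holds with $K=4/\eta$. Take $\eta$ so small that $\rho/(1-\eta)<\dDT(\rho)$. Then OEM
reaches the oracle for every $\delta$ with
\[
\max\{\dDT(\rho)-\zeta,\ \rho/(1-\eta)\}<\delta<\dDT(\rho).
\]
For these $\delta$, with probability tending to one, $\X$ has a null vector
$\h\ne\mathbf 0$ with $\|\vb+\h\|_1\le\|\vb\|_1$. Such a vector satisfies
$\|\h_{S^c}\|_1\le\|\h_S\|_1$. The restricted eigenvalue is therefore zero, and oracle
theorems based on it do not apply.
\end{example}

\begin{remark}
Khajehnejad et~al.\ (2015) exploited the fact that $\ell_1$ minimization remains
approximately correct just beyond its threshold, and case (b) uses the same idea. Their
result concerns a reweighted linear program, noiseless data, and coefficients drawn from
certain continuous distributions. Sakata and Obuchi (2021) predicted gains for the SCAD
and MCP by methods of statistical physics.
\end{remark}

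\section{DISCUSSION}\label{sec:diss}

Whether OEM finds the oracle estimator is governed by a comparison of two numbers: the
concavity of the penalty relative to that estimator, and the curvature of a few columns
after adjustment for the rest of the true model. The largest eigenvalue of the design
affects only the number of iterations.

The results have several limits. The sharp constant is proved for the MCP and the
standard Gaussian design, and the tuning (\ref{tune}) uses $\sigma$ and $s/n$. Our value
of $\zeta$ is small, and we have not determined the full region in which OEM succeeds
from the lasso. When $s$ is a fractional power of $p$ and $n$ is a fixed multiple of
$s\log p$, Theorem \ref{th:gauss} applies, but we have not shown that the lasso lies in
the basin at the sharp signal strength. Finally, for a general fixed design, the condition
$\kappa_m>0$ involves inactive columns and is not implied by the restricted eigenvalue
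condition of Feng and Zhang (2019). The two conditions are not comparable.

\vspace{4mm}
\begin{center}{\large APPENDIX: PROOFS OF THEOREMS \ref{th:gauss}--\ref{th:lasso}}\end{center}

We use three standard facts.

(F1) Suppose that a polynomial in $p$ bounds the size of a collection of $\chi^2$
variables, each with at least $\eta n$ degrees of freedom. If $\log p=o(n)$, they equal
their means times $1+o_p(1)$, uniformly.

(F2) The smallest singular value of an $N\times t$ standard Gaussian matrix, $N\ge t$, is
below $\sqrt N-\sqrt t-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek
2001, Theorem II.13).

(F3) Let $\mathcal D\subset\mathbb R^p$ be compact and let $\psi$ be continuous. Let
$\tilde\Z\in\mathbb R^n$ and $\Z\in\mathbb R^p$ be independent standard normal vectors.
For a standard Gaussian matrix $\X$ and every real $x$,
\[
\P\Big(\min_{\h\in\mathcal D}\{\|\X\h\|+\psi(\h)\}<x\Big)\le
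2\,\P\Big(\min_{\h\in\mathcal D}\{\|\tilde\Z\|\|\h\|-\Z'\h+\psi(\h)\}\le x\Big).
\]
This is Gordon's (1988) comparison, in the form of Thrampoulidis, Oymak, and Hassibi
(2015, Theorem 3), with the inner maximum taken over the unit sphere.

\begin{lemma}\label{lem:design}
Under Assumption \ref{as:gauss}, put $\omega=\eta/12$. There is $c_1=c_1(\eta)>0$ such
that, for $m=\lfloor c_1n/(2H)\rfloor$ and with probability tending to one,
\[
L\le2,\qquad v\le(1+\omega)q,\qquad\kappa_m\ge(1-\omega)q,\qquad\phi_m\ge\eta^2/16 .
\]
\end{lemma}

\begin{proof}
The first two bounds follow from (F1). Let $\alpha=\eta^2/48$. Choose $c_1\le\alpha^2$
with $c_1\{2+\log(1/c_1)\}\le\alpha^2/4$. Then $m\to\infty$ and $2m\le\alpha^2n$. The
logarithm of the number of sets $T$ with $|T|\le2m$ is at most
\[
2m\log\frac{e\max\{p,n\}}{2m}\le\frac{c_1n}H\Big(H+\log H+\log\frac1{c_1}\Big)
\le\frac{\alpha^2n}4 .
\]
Fix $T$ and condition on $\X_{S\setminus T}$. In an orthonormal basis of the range of
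$\I_n-\Pj_{S\setminus T}$, the matrix $(\I_n-\Pj_{S\setminus T})\X_T$ is standard Gaussian
with at least $n-s$ rows. Apply (F2) with $x=\alpha\sqrt n$ to this matrix and to
$\X_{S\cup T}$. By (\ref{schur}) and a union bound, with probability at least
$1-2e^{-\alpha^2n/4}$,
\[
\sqrt{\kappa_m}\ge\sqrt q-2\alpha,\qquad\sqrt{\phi_m}\ge1-\sqrt{s/n}-2\alpha .
\]
Since $q\ge\eta$, we have $2\alpha\le\sqrt q\,\omega/2\le\sqrt q\,(1-\sqrt{1-\omega})$.
Also $1-\sqrt{s/n}\ge\eta/2$. The last two bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
Condition on a design satisfying the bounds of Lemma \ref{lem:design}. We verify case (a)
of Theorem \ref{th:fixed}, with $\eta/2$ in place of $\eta$ and
\[
\kappa=(1-\omega)q,\qquad t_0=\sqrt{2\log p},\qquad t_1=\sqrt{2\log s}+(\log p)^{1/4}.
\]
With these choices $2p\Phi(-t_0)+2s\Phi(-t_1)\to0$.

We have $\bar z\le(1+\omega)z_*$ and $(1+\eta/2)(1+\omega)/(1-\omega)\le1+\eta$. So the
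condition on $\lambda$ follows from Assumption \ref{as:tune}. Next let
$M=\max\{a,\iota+1/q\}$. Note that
\[
\sigma\sqrt{2\log s/(nq)}\le\sigma\sqrt{2\log p/(nq)}=z_*/q\le\lambda M
\]
and $(1-\omega)^{-1/2}\le1+\omega$. Hence, for large $n$,
\[
\beta_{\min}-\frac{\sigma t_1}{\sqrt{n\kappa}}\ge(1+\eta-2\omega)\lambda M
\ge\frac{1+\eta/2}{1-\omega}\,\lambda M
\ge\Big(1+\frac\eta2\Big)\lambda\max\Big\{a,\ \iota+\frac1\kappa\Big\}.
\]
Theorem \ref{th:fixed} now gives the radius and the number of steps, since
$c_1n/(4H)\le m\le n$ for large $n$.

Under (\ref{tune}) we have $aq=1$. Assumption \ref{as:tune} then reads
\[
\beta_{\min}\ge\sigma\{\sqrt{2\log s}+(1+\eta)^2\sqrt{2\log p}\}/\sqrt{n-s},
\]
which follows from $\beta_{\min}\ge(1+\eta)^2\beta_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spur}]
Part (i) follows from Theorem \ref{th:main} and Lemma \ref{lem:design}, because
$q/(1+\eta)<(1-\omega)q$ and $1-\nu\ge\eta/2$.

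For (ii), let $j$ be any index and $S_j=S\setminus\{j\}$. Let $\w_j$ have entry $1$ at
$j$, entries $-(\X_{S_j}'\X_{S_j})^{-1}\X_{S_j}'\x_j$ on $S_j$, and zeros elsewhere. Then
$\X\w_j=(\I_n-\Pj_{S_j})\x_j$ and $(\G\w_j)_{S_j}=\mathbf 0$. By (F1),
\[
q_j:=(\G\w_j)_j=\|\X\w_j\|^2/n=q+o_p(1)
\]
uniformly in $j$. Given $\X_{S_j}$, each entry of $\w_j$ on $S_j$ is centered normal with
variance at most $1/(n\phi_0)$. For $i\notin S\cup\{j\}$, given $\X_{S\cup\{j\}}$, the
entry $(\G\w_j)_i$ is $N(0,q_j/n)$. A union bound and Lemma \ref{lem:design} give
\begin{equation}\label{small}
\max_{i\ne j}\big\{|(\w_j)_i|+|(\G\w_j)_i|\big\}=O_p\big(\sqrt{\log p/n}\big)=o_p(1).
\end{equation}
Also $\|\w_j\|^2\le q_j/\phi_m$.

Consider $\vt=\bo+x\w_j$ with $0<|x|\le\lambda/q_j$. With probability tending to one, all
such points are within $C\lambda$ of $\bo$. We have $\X'(\y-\X\vt)/n=\g-x\G\w_j$. For
$i\in S_j$, the $i$th entry of this vector is zero, and $|\theta_i|>a\lambda$ by
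(\ref{small}) and $\tau\ge\eta\lambda$. For $i\notin S\cup\{j\}$, we have $\theta_i=0$,
and the $i$th entry is less than $\lambda$ in absolute value for the same reason. So only
coordinate $j$, where the entry is $g_j-xq_j$, has to be checked for stationarity. We may
assume that $q_j<(1+\eta)q$ for all $j$. By (\ref{taunu}) there are two cases.

If $z/(a\lambda)\ge(1+\eta)q$, choose $j\notin S$ with $|g_j|=z$, and put $x=g_j/q_j$.
Then $g_j-xq_j=0$ and $a\lambda<|\theta_j|\le\lambda/q_j$. So $\vt$ is stationary.

If $\lambda/(b-\iota\lambda)\ge(1+\eta)q$, choose $j\in S$ with $|\boj|=b$. By symmetry
assume that $\boj=b$, and put $x=-\min\{b,\lambda/q_j\}$. Then
\[
\theta_j=(b-\lambda/q_j)_+\le\iota\lambda,\qquad g_j-xq_j=\min\{bq_j,\lambda\}.
\]
If $\theta_j=0$, the last quantity lies in $[0,\lambda]$. If $\theta_j>0$, it equals
$\lambda=P'(\theta_j)$. So $\vt$ is stationary again.
\end{proof}

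\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\beta_0=(1-\eta)\beta_*$ and $s_1=\lceil s/\log p\rceil$. Fix a set $S_0$ of size
$s-s_1$. We put a prior on $\vb$. Choose $S_1$ uniformly among the subsets of $S_0^c$ of
size $s_1$, and let $\beta_j=\beta_0$ on $S_1$. Independently, let
$\vb_{S_0}\sim N(\mathbf 0,B^2\I)$. All other entries are zero. For fixed $n$, the prior
probability of $\mathcal B$ tends to one as $B\to\infty$.

Let $\Q=\I_n-\Pj_{S_0}$ and $\y^\dagger=\X_{S_0}\vb_{S_0}+\Q\y$. Given $(S_1,\X,\ve)$, the
vector $\y$ is obtained from $\y^\dagger$ by a fixed shift of $\vb_{S_0}$. By dominated
convergence, the total variation distance between the laws of $(S_1,\X,\y)$ and
$(S_1,\X,\y^\dagger)$ tends to zero as $B\to\infty$. Moreover, $\vb_{S_0}$ is independent
of $(S_1,\X,\Q\y)$. Hence the quantity in the theorem is at most the largest probability
of recovering $S_1$ from $(\X,\Q\y)$.

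Write $\tilde\x_j=\Q\x_j$ and $\tilde\ve=\Q\ve$, so that
$\Q\y=\beta_0\sum_{i\in S_1}\tilde\x_i+\tilde\ve$. The best rule is the posterior mode,
which minimizes $\|\Q\y-\beta_0\sum_{i\in J}\tilde\x_i\|$ over subsets $J$ of $S_0^c$ of
size $s_1$. It fails if, for some $i\in S_1$ and $j\notin S$,
\begin{equation}\label{swap}
2\tilde\ve'(\tilde\x_j-\tilde\x_i)>\beta_0\|\tilde\x_i-\tilde\x_j\|^2 .
\end{equation}
Given $\X_{S_0}$, the vectors $\tilde\x_j$, $j\notin S_0$, and $\tilde\ve/\sigma$ are
independent and standard normal in dimension $n-s+s_1=\{1+o(1)\}(n-s)$. By (F1), the right
side of (\ref{swap}) is $2\beta_0(n-s)\{1+o_p(1)\}$ uniformly.

Given also $\tilde\ve$, the variables $\tilde\ve'\tilde\x_j$ are independent
$N(0,\|\tilde\ve\|^2)$. The maximum of $N$ independent standard normal variables is at
least $\sqrt{2\log N}-O_p(1)$. We have $\log(p-s)\sim\log p$ and
$\log s_1\ge\log s-\log\log p$. So the maximum over $i$ and $j$ of the left side of
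(\ref{swap}) is at least
\[
2\sigma\sqrt{n-s}\,\big(\sqrt{2\log p}+\sqrt{2\log s}\big)\{1-o_p(1)\}
=2\beta_*(n-s)\{1-o_p(1)\}.
\]
Since $\beta_0=(1-\eta)\beta_*$, inequality (\ref{swap}) holds for some pair with
probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lasso}]
Since $n>s$, we have $H\le\log(2e/\rho)$ for large $n$. With $c$ from Theorem
\ref{th:gauss}, put
\[
c_2=\frac c{2\sqrt{\log(2e/\rho)}},\qquad r=c_2\lambda\sqrt n .
\]
The radius in Theorem \ref{th:gauss} is then at least $2r$. Since $\lambda\ge z_*$, we have
$r/\sigma\to\infty$. Also $\E\|\bo-\vb\|^2=\sigma^2s/(n-s-1)=O(\sigma^2)$. It is therefore
enough to show that $\|\vb^{(0)}-\vb\|<r$ with probability tending to one.

Let $t>0$ be the minimizer in (\ref{DT}), and define
\[
f(\h)=\|\vb+\h\|_1-\|\vb\|_1,\qquad
\zeta=\frac\rho K\,\min\{1,4t\}\,\Phi\Big(t-2-\frac K{c_2}\Big).
\]
We first show that, for some constant $c_3>0$ and with probability tending to one,
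\begin{equation}\label{gordon}
\|\X\h\|+tf(\h)\ge c_3r\sqrt n\qquad\text{for all }\h\text{ with }\|\h\|=r .
\end{equation}
We use (F3) with $\psi=tf$. Put $u_j=\beta_j\sqrt n/r$ and
\[
Y_j=\max_{x\in\mathbb R}\big\{2Z_jx-2t(|u_j+x|-|u_j|)-x^2\big\}.
\]
If $\|\h\|=r$, the numbers $x_j=h_j\sqrt n/r$ satisfy $\sum_jx_j^2=n$. Hence
$\Z'\h-tf(\h)\le r(n+\sum_jY_j)/(2\sqrt n)$, and
\begin{equation}\label{aux}
\min_{\|\h\|=r}\{r\|\tilde\Z\|-\Z'\h+tf(\h)\}\ge
\frac{r\sqrt n}2\Big(\frac{2\|\tilde\Z\|}{\sqrt n}-1-\frac1n\sum_{j=1}^pY_j\Big).
\end{equation}

For $j\notin S$, we have $Y_j=(|Z_j|-t)_+^2$. For $j\in S$, assume by symmetry that
$u_j>0$. Since $|u_j+x|-u_j=x+2(-u_j-x)_+$,
\[
Y_j=(Z_j-t)^2-\min_{x}\big\{(x-Z_j+t)^2+4t(-u_j-x)_+\big\}.
\]
The minimum is always nonnegative. If $Z_j-t\le-u_j-2$, it is at least $\min\{1,4t\}$.
Indeed, the first term is then at least $1$ when $x\ge-u_j-1$, and the second is at least
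$4t$ otherwise. Therefore
\[
\E Y_j\le1+t^2-\min\{1,4t\}\,\Phi(t-2-|u_j|)\qquad\text{for }j\in S .
\]
If $|\beta_j|\le K\lambda$, then $|u_j|\le K/c_2$. It follows that
$\limsup n^{-1}\sum_j\E Y_j$ is at most $\dDT(\rho)/\delta$ in case (a), and at most
$\{\dDT(\rho)-\zeta\}/\delta$ in case (b). In either case it is less than one.

The $Y_j$ are independent and satisfy $0\le Y_j\le(|Z_j|+t)^2$. By Chebyshev's inequality,
$n^{-1}\sum_j(Y_j-\E Y_j)=o_p(1)$. Also $\|\tilde\Z\|/\sqrt n=1+o_p(1)$. Now (\ref{aux})
and (F3) give (\ref{gordon}).

Finally, let $D(\h)$ be the value of (\ref{lasso}) at $\vb+\h$ minus its value at $\vb$:
\[
D(\h)=\frac{\|\X\h\|^2}{2n}-\frac{\ve'\X\h}n+\frac\sigma{\sqrt n}f(\h).
\]
This function is convex, $D(\mathbf 0)=0$, and $D(\vb^{(0)}-\vb)\le\sigma^2$. If
$\|\vb^{(0)}-\vb\|\ge r$, then some $\h$ with $\|\h\|=r$ has $D(\h)\le\sigma^2$. Put
$x=\|\X\h\|/\sqrt n$. On the event that (\ref{gordon}) holds and
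$\|\ve\|\le2\sigma\sqrt n$,
\[
D(\h)\ge\frac{x^2}2-2\sigma x+\frac\sigma t(c_3r-x)
\ge\frac{c_3\sigma r}t-\frac{\sigma^2}2\Big(2+\frac1t\Big)^2 .
\]
The right side exceeds $\sigma^2$ for large $n$, because $r/\sigma\to\infty$. This is a
contradiction, and the event has probability tending to one.
\end{proof}

\vspace{4mm}
\begin{center}{\large REFERENCES}\end{center}

\begin{description}\small

\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014), ``Living on the
Edge: Phase Transitions in Convex Programs With Random Data,'' \textit{Information and
Inference}, 3, 224--294.

\item Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009), ``Simultaneous Analysis of
Lasso and Dantzig Selector,'' \textit{The Annals of Statistics}, 37, 1705--1732.

\item Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018), ``Variable
Selection With Hamming Loss,'' \textit{The Annals of Statistics}, 46, 1837--1875.

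\item Chen, L. and Gu, Y. (2014), ``The Convergence Guarantees of a Non-Convex Approach
for Sparse Recovery,'' \textit{IEEE Transactions on Signal Processing}, 62, 3754--3767.

\item Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026), ``Separating Oblivious and Adaptive
Models of Variable Selection,'' arXiv:2602.16568.

\item Davidson, K. R. and Szarek, S. J. (2001), ``Local Operator Theory, Random Matrices
and Banach Spaces,'' in \textit{Handbook of the Geometry of Banach Spaces}, Vol.~1,
Amsterdam: North-Holland, 317--366.

\item Donoho, D. L. and Tanner, J. (2009), ``Counting Faces of Randomly Projected
Polytopes When the Projection Radically Lowers Dimension,'' \textit{Journal of the
American Mathematical Society}, 22, 1--53.

\item Fan, J. and Li, R. (2001), ``Variable Selection via Nonconcave Penalized Likelihood
and Its Oracle Properties,'' \textit{Journal of the American Statistical Association},
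96, 1348--1360.

\item Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018), ``I-LAMM for Sparse Learning:
Simultaneous Control of Algorithmic Complexity and Statistical Error,'' \textit{The
Annals of Statistics}, 46, 814--841.

\item Fan, J., Xue, L. and Zou, H. (2014), ``Strong Oracle Optimality of Folded Concave
Penalized Estimation,'' \textit{The Annals of Statistics}, 42, 819--849.

\item Feng, L. and Zhang, C.-H. (2019), ``Sorted Concave Penalized Regression,''
\textit{The Annals of Statistics}, 47, 3069--3098.

\item Fletcher, A. K., Rangan, S. and Goyal, V. K. (2009), ``Necessary and Sufficient
Conditions for Sparsity Pattern Recovery,'' \textit{IEEE Transactions on Information
Theory}, 55, 5758--5772.

\item Gao, C. and Zhang, A. Y. (2022), ``Iterative Algorithm for Discrete Structure
Recovery,'' \textit{The Annals of Statistics}, 50, 1066--1094.

\item Gordon, Y. (1988), ``On Milman's Inequality and Random Subspaces Which Escape
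Through a Mesh in $\mathbb R^n$,'' in \textit{Geometric Aspects of Functional Analysis},
Lecture Notes in Mathematics 1317, Berlin: Springer, 84--106.

\item Khajehnejad, M. A., Xu, W., Avestimehr, A. S. and Hassibi, B. (2015), ``Improving
the Thresholds of Sparse Recovery: An Analysis of a Two-Step Reweighted Basis Pursuit
Algorithm,'' \textit{IEEE Transactions on Information Theory}, 61, 5116--5128.

\item Loh, P.-L. and Wainwright, M. J. (2017), ``Support Recovery Without Incoherence: A
Case for Nonconvex Regularization,'' \textit{The Annals of Statistics}, 45, 2455--2482.

\item Ndaoud, M. (2020), ``Scaled Minimax Optimality in High-Dimensional Linear
Regression: A Non-Convex Algorithmic Regularization Approach,'' arXiv:2008.12236.

\item Ndaoud, M. and Tsybakov, A. B. (2020), ``Optimal Variable Selection and Adaptive
Noisy Compressed Sensing,'' \textit{IEEE Transactions on Information Theory}, 66,
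2517--2532.

\item Oliveira, R. I. (2016), ``The Lower Tail of Random Quadratic Forms With
Applications to Ordinary Least Squares,'' \textit{Probability Theory and Related Fields},
166, 1175--1194.

\item Raskutti, G., Wainwright, M. J. and Yu, B. (2010), ``Restricted Eigenvalue
Properties for Correlated Gaussian Designs,'' \textit{Journal of Machine Learning
Research}, 11, 2241--2259.

\item Sakata, A. and Obuchi, T. (2021), ``Perfect Reconstruction of Sparse Signals With
Piecewise Continuous Nonconvex Penalties and Nonconvexity Control,'' \textit{Journal of
Statistical Mechanics}, 093401.

\item Tardivel, P. J. C. and Bogdan, M. (2022), ``On the Sign Recovery by LASSO,
Thresholded LASSO and Thresholded Basis Pursuit Denoising,'' \textit{Scandinavian Journal
of Statistics}, 49, 1636--1668.

\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015), ``Regularized Linear
Regression: A Precise Analysis of the Estimation Error,'' in \textit{Proceedings of the
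28th Conference on Learning Theory}, 1683--1709.

\item Wainwright, M. J. (2009), ``Information-Theoretic Limits on Sparsity Recovery in
the High-Dimensional and Noisy Setting,'' \textit{IEEE Transactions on Information
Theory}, 55, 5728--5741.

\item Wang, Z., Liu, H. and Zhang, T. (2014), ``Optimal Computational and Statistical
Rates of Convergence for Sparse Nonconvex Learning Problems,'' \textit{The Annals of
Statistics}, 42, 2164--2201.

\item Xiong, S., Dai, B. and Qian, P. Z. G. (2011), ``OEM for Least Squares Problems,''
arXiv:1108.0185.

\item Zhang, C.-H. (2010a), ``Nearly Unbiased Variable Selection Under Minimax Concave
Penalty,'' \textit{The Annals of Statistics}, 38, 894--942.

\item Zhang, C.-H. and Zhang, T. (2012), ``A General Theory of Concave Regularization for
High-Dimensional Sparse Estimation Problems,'' \textit{Statistical Science}, 27, 576--593.

\item Zhang, T. (2010b), ``Analysis of Multi-Stage Convex Relaxation for Sparse
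Regularization,'' \textit{Journal of Machine Learning Research}, 11, 1081--1107.

\item Zhao, T., Liu, H. and Zhang, T. (2018), ``Pathwise Coordinate Optimization for
Sparse Learning: Algorithm and Theory,'' \textit{The Annals of Statistics}, 46, 180--218.

\end{description}
\end{document}
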